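# Measuring Criticality from Shuffled Spike Intervals – Sharp Limits for Pumped Branching

Claude

*Autonomous unpublished manuscript*

## Abstract

The degree of criticality $\varepsilon$ of a pumped branching process can be inferred without time bins from moment ratios of the inter-spike interval. This method ignores the order of the intervals. The present article determines how far it can be improved, both without using the order and by using part of it.

A fully sampled steady-state recording of $n$ intervals is cut into blocks of length $k$, and the blocks are shuffled. Branching is binary, the ratio $u>1$ of pumping rate to branching rate is fixed, and $n\to\infty$ is taken before $\varepsilon\to0$. The smallest mean squared relative error in $\varepsilon$ is proved to be of order $n^{-1}[\varepsilon^{-2}+\varepsilon^{-1}(k\varepsilon)^{-\min(u,u_k)}]$ whenever $u\ne u_k$, where $u_1=5$ and $u_k=3$ for $k\ge2$. The moment-ratio method is optimal, up to a constant, among all methods that ignore the order. Nevertheless, for $u>5$ its error is of order $\varepsilon^{-6}/n$, whereas adjacent pairs achieve $\varepsilon^{-4}/n$. Blocks of length of order $\varepsilon^{-2/3}$ are then necessary and sufficient for the optimal order $\varepsilon^{-2}/n$.

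## I. Introduction

How close a neuronal circuit is to criticality is usually estimated from binned spike counts [1,2]. Pausch [3] removed the time bin by modelling spikes as the creation events of a continuous-time branching process with immigration, the *pumped branching process*. Its parameters are read off from two ratios of the first four moments of the inter-spike interval (ISI).

Would other moments, the entire ISI histogram, or correlations between intervals give a more accurate result? Some general constraints are known. For Hawkes processes, Herrera-Marín [4] showed that each event carries information of order at most $\varepsilon^2$ about the relative distance to criticality. That bound concerns the complete record and does not distinguish between summaries of it. Smiga et al. [5] derived a formula for the Fisher information in the histogram of a correlated process, assuming that the histogram is Gaussian. Estimators for the present birth–death chain from binned extinction counts were studied in [6]. These results do not determine the accuracy of interval statistics near criticality.

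This article finds that accuracy up to constant factors. The results concern long, fully sampled recordings, a small degree of criticality $\varepsilon$, and a fixed ratio $u>1$ of pumping rate to branching rate.

1. For $u\neq5$, every function of the unordered intervals has mean squared relative error at least of order $\varepsilon^{-\min(1+u,6)}/n$, Sec. III B. This exceeds the scale $\varepsilon^{-2}/n$ by a power of $1/\varepsilon$.
2. The two moment ratios of [3] attain this order, Sec. IV A.
3. For $u>3$, keeping adjacent intervals together improves the exponent. No larger fixed block length improves it further, Secs. III C and IV B.
4. For $u\neq3$, the order $\varepsilon^{-2}/n$ is reached precisely when the block length is at least of order $\varepsilon^{-1+1/\min(u,3)}$.

Sec. II introduces the model, states the theorem and derives the required spike statistics. The lower bounds follow in Sec. III and the matching estimators in Sec. IV. Sec. V concludes, and two longer derivations are given in the appendices.

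## II. Spike trains of pumped branching

### A. Model and main result

The particle number $N$ increases by one at rate $\gamma+\beta N$ and decreases by one at rate $\mu N$. In the notation of [3], $\beta=sp_2$, $\mu=sp_0$, $s=\beta+\mu$ and $r=\mu-\beta>0$. Every increase is a spike. The process is in its steady state as seen from a spike, so the intervals $T_1,T_2,\dots$ are stationary. Define

$$
\varepsilon=\frac rs,\quad u=\frac\gamma\beta,\quad v=\beta\mu,\quad b=\frac vr,\quad \kappa=\frac v{b^2}=\frac{4\varepsilon^2}{1-\varepsilon^2}.
\tag{1}
$$

The unknown parameter is $\theta=(v,u,b)$.

Let $n$ be a multiple of $k$, and cut $T_1,\dots,T_n$ into disjoint consecutive blocks of length $k$. An estimator $\hat\varepsilon_n\in[0,1]$ is *$k$-shuffled* if it is invariant under permutations of these blocks. The risk of a sequence of estimators at $\theta$ is

$$
\lim_{\delta\downarrow0}\ \limsup_{n\to\infty}\ \sup_{|\theta'-\theta|\le\delta} n\,\mathbb E_{\theta'}\Big[\big(\hat\varepsilon_n/\varepsilon'-1\big)^2\Big].
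\tag{2}
$$

Its infimum over $k$-shuffled sequences is the local minimax risk $R_k$. Estimators may be tuned to $\theta$, but must work throughout a neighbourhood of it.

The moment-ratio estimator of [3] is 1-shuffled and needs no tuning. It inserts empirical moments into

$$
X=\frac{\mathbb E[T^3]}{\mathbb E[T]^3}-6,\qquad Y=\frac{\mathbb E[T^4]}{\mathbb E[T^2]^2}-6
$$

and solves for $(\varepsilon,u)$. If there is no solution, it may return any value in $[0,1]$.

**Theorem.** *Fix $u>1$. Put $u_1=5$ and $u_k=3$ for $k\ge2$. For all $\varepsilon\le\varepsilon_0(u)$ and all $k$ with $u\neq u_k$,*

$$
R_k\asymp\varepsilon^{-2}+\varepsilon^{-1}(k\varepsilon)^{-\min(u,u_k)}.
\tag{3}
$$

*For $u=5$, $R_1\asymp\varepsilon^{-6}/\log(1/\varepsilon)$. The lower bounds hold even if $u$ is known. For every $u>1$, the moment-ratio estimator has risk of order $R_1$.*

Here $\asymp$ denotes upper and lower bounds with constants depending only on $u$. Unless stated otherwise, the same applies to $c$, $C$ and $O(\cdot)$, and $\varepsilon$ is small.

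### B. Spike intensity

Clifford and Wei [7] showed that the extinction times of this chain form a Poisson process with a random intensity. The following form of their result is needed.

For a test function $g$, let $1-\mu B_g(t)$ be the expected product of $1-g$ over the extinction times in the family of one particle present at time $t$. Conditioning on its first jump gives

$$
-B_g'=g-rB_g-vB_g^2,
$$

with $B_g=0$ beyond the support of $g$. If the system starts with a Poisson number of particles of mean $\lambda/\mu$, the expected product over all extinctions is

$$
e^{-A_g-\lambda B_g(0)},\qquad A_g=uv\int_0^\infty B_g\,dt.
\tag{4}
$$

This equals $\mathbb E_\lambda\exp(-\int g\lambda_t\,dt)$ for the square-root diffusion [8]

$$
d\lambda_t=(uv-r\lambda_t)\,dt+\sqrt{2v\lambda_t}\,dW_t,\qquad\lambda_0=\lambda.
\tag{5}
$$

Averaging the Poisson initial state over the stationary gamma law of (5) gives the negative binomial steady state of $N$. Both $N$ and $\lambda$ are reversible, and time reversal exchanges extinctions with spikes. Hence the spikes also form a Poisson process with random intensity (5).

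From now on, time is measured in units with $b=1$. Then $v=r=\kappa\asymp\varepsilon^2$ and $\beta\asymp\mu\asymp\varepsilon$. The diffusion has generator $\kappa\mathcal L$, where $\mathcal L=\lambda\partial_\lambda^2+(u-\lambda)\partial_\lambda$. Its law is $\pi=\mathrm{Gamma}(u,1)$ at an arbitrary time and $\hat\pi=\lambda\pi/u=\mathrm{Gamma}(u+1,1)$ at a spike. Write $D=\kappa\partial_\kappa$ at fixed $u,b$. Derivatives of expectations act on the law only, with the statistic held fixed.

One perturbation estimate is used repeatedly. Let $g$ be a complex step function on $[0,t]$ with $|g|\le2$, and put $y=1+t$. If $\kappa$ is complex with $|\kappa|y^2\le c_0$, for a small constant $c_0$, the differential equation keeps $|B_g|\le3t$. Its solution is therefore analytic in $\kappa$ and in the values of $g$, and

$$
A_g=O(|\kappa|y^2),\qquad B_g(0)=\int g+O(|\kappa|y^2t).
\tag{6}
$$

Times with $\kappa y^2\le c_0/2$ will be called *short*.

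### C. Inter-spike interval

Taking $g=1$ on $[0,t]$ gives $\mathbb P_\lambda(T>t)=e^{-A(t)-\lambda B(t)}$. Here $A'=\kappa uB$, and $z=1+B$ solves

$$
z'=1-\kappa z(z-1),\qquad z(0)=1.
$$

Put $h=1/z$ and $V=e^{-A}z^{-u}=\exp(-u\int_0^th)$. Then $\mathbb P(T>t)=hV$, and the ISI density and its conditional version are

$$
p(t)=(u+z')h^2V,\qquad p(t|\lambda)=(A'+B'\lambda)e^{-A-\lambda B}.
\tag{7}
$$

The function $z$ increases to $1/\beta$ with $0<z'\le1$. Together with (6), this gives $B\asymp\min(t,1/\varepsilon)$ and $h\ge\max(1/y,\beta)$. Consequently,

$$
V\le Cy^{-u}e^{-c\varepsilon t}\ \text{ for all }t,\qquad V\asymp y^{-u},\quad p\asymp y^{-u-2}\ \text{ for short }t.
\tag{8}
$$

It follows that $\mathbb P_\lambda(T>t)\le Ce^{-c\varepsilon t-\lambda B}$, and so

$$
\mathbb E_\lambda[T^2]\le C(\lambda+\varepsilon)^{-2}.
\tag{9}
$$

Orders of magnitude will be expressed through

$$
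H_j=\int_1^{1/\varepsilon}y^{j-u}\,dy .
$$

### D. Fluctuations of averages

Let $\psi$ be a function of $j\le k$ consecutive intervals. Evaluate it on the first $\lfloor k/j\rfloor$ disjoint groups of $j$ intervals in each block, and let $\bar\psi_n$ be the overall average. Define

$$
\sigma^2(\psi)=\lim_{n\to\infty}n\operatorname{Var}\bar\psi_n,\qquad\Psi(\lambda)=\mathbb E_\lambda\psi.
$$

Norms and inner products of functions of $\lambda$ refer to $\hat\pi$.

In the clock $\int\lambda_t\,dt$, the spikes form a unit Poisson process independent of the time-changed diffusion. That diffusion has generator $-\kappa\mathcal G$, where $\mathcal G=-\lambda^{-1}\mathcal L$ and $\langle a,\mathcal Ga\rangle=\|a'\|^2$. The intensity therefore moves from spike to spike according to the positive self-adjoint operator $P=(1+\kappa\mathcal G)^{-1}$. As in [9], for centred $\Psi$ put

$$
\|\Psi\|_{-1}^2=\langle\Psi,\mathcal G^{-1}\Psi\rangle=\sup_a\frac{\langle\Psi,a\rangle^2}{\|a'\|^2}.
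$$

Suppose $j=k$, and $\psi$ is centred and invariant under reversal of the block. By reversibility, $\Psi$ is also its conditional mean given the final intensity. Summing covariances gives

$$
\sigma^2(\psi)=k\big[\mathbb E\psi^2+2\langle\Psi,(1-P^k)^{-1}\Psi\rangle\big]\ge k\,\mathbb E\psi^2.
\tag{10}
$$

For $k=1$, the identity $(1-P)^{-1}=1+(\kappa\mathcal G)^{-1}$ gives

$$
\sigma^2(\psi)\ge\mathbb E\psi^2+2\kappa^{-1}\|\Psi\|_{-1}^2.
\tag{11}
$$

In the other direction, every square-integrable $\psi$ satisfies

$$
\sigma^2(\psi)\le C\,\Sigma^2(\psi),\qquad\Sigma^2(\psi):=j\,\mathbb E\psi^2+\kappa^{-1}\|\lambda\Psi\|^2.
\tag{12}
$$

To see this, note that the groups start between $j$ and $2j$ spikes apart. The terms $\psi-\Psi$ are martingale differences and contribute $O(j\mathbb E\psi^2)$. With $\Psi_c=\Psi-\mathbb E\psi$, the remaining covariances $\langle\Psi_c,P^i\Psi_c\rangle$ are nonnegative and decrease in $i$. Since $(1-P^j)^{-1}\le1+(j\kappa\mathcal G)^{-1}$, they contribute $O(j\mathbb E\psi^2+\kappa^{-1}\|\Psi_c\|_{-1}^2)$.

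Finally, $\|a/\lambda\|\le C\|a'\|$ for centred $a$. This follows from the Poincaré inequality for $\hat\pi$ and Hardy's inequality

$$
\int f^2\lambda^{u-2}d\lambda\le\frac4{(u-1)^2}\int f'^2\lambda^ud\lambda,
$$

applied to $a$ times a cutoff function. By duality, $\|\Psi_c\|_{-1}\le C\|\lambda\Psi\|$, which proves (12).

## III. Lower bounds

### A. From arbitrary estimators to averages

A shuffled estimator need not be a smooth function of averages. Could it gain from the fine structure of the histogram? The following lemma shows that, for long recordings, it cannot. It is a lower-bound counterpart of the formula in [5] for this model, without a Gaussian assumption.

**Lemma 1.** *Consider a smooth curve of parameters through $\theta$, and let $\partial$ denote differentiation along it with respect to $\log\varepsilon$. Suppose that near $\theta$,*

$$
(\partial\mathbb E\psi)^2\le J\sigma^2(\psi)
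$$

*for every bounded function $\psi$ of $k$ intervals. Then $R_k\ge1/J$. In addition, $R_k\ge c\varepsilon^{-2}$ for every $k$, even if $u$ is known.*

The proof is in Appendix A. Below, the lemma is applied to the curve with $u$ and $b$ fixed, along which $D=\frac12(1-\varepsilon^2)\partial$.

### B. Single intervals

A change in $\kappa$ alters the ISI distribution in almost the same way as a small reweighting of the intensity does. Such reweightings occur spontaneously and average out slowly. To make this precise, a function $a$ will be constructed for which

$$
Dp(t)=\kappa\int a(\lambda)\,p(t|\lambda)\,d\hat\pi+\rho(t),\qquad
\kappa^3\|a'\|^2+\int\frac{\rho^2}p\,dt\le C\varepsilon^6H_4.
\tag{13}
$$

**Short times.** On the disc $|\kappa|y^2\le c_0$, (6) and (7) give $|p|\le Cy^{-u-2}$ and $|p(t|\lambda)|\le C(y^{-1}+\lambda)e^{-\lambda t/2}$. For short $t$, Cauchy's estimates therefore imply

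$$
Dp=\kappa p_1+O(\kappa^2y^{2-u}),\qquad
p(t|\lambda)=\lambda e^{-\lambda t}+O\big(\kappa y(1+\lambda y)e^{-\lambda t/2}\big),
$$

where $p_1=\partial_\kappa p|_{\kappa=0}$.

To first order, $A=\kappa ut^2/2$ and $z=y-\kappa(t^2/2+t^3/3)$. Since $p=-(e^{-A}z^{-u-1})'$, the function $p_1$ is a linear combination of $y^{-u},\dots,y^{-u-3}$. Also, $\int\lambda^{i+1}e^{-\lambda t}d\hat\pi$ is a positive multiple of $y^{-u-2-i}$. Hence

$$
p_1(t)=\int a_0(\lambda)\,\lambda e^{-\lambda t}\,d\hat\pi
$$

for a linear combination $a_0$ of $\lambda^{-2},\lambda^{-1},1,\lambda$, with coefficients depending only on $u$.

Set $a(\lambda)=a_0(\max(\lambda,\varepsilon))$. Then

$$
\|a'\|^2\le C\Big(1+\int_\varepsilon^1\lambda^{u-6}d\lambda\Big)\le CH_4.
$$

Replacing $a_0$ by $a$ changes the integral for $p_1$ by $O(\varepsilon^u)$. Replacing $\lambda e^{-\lambda t}$ by $p(t|\lambda)$ changes it by $O(\kappa y^{2-u})$, because $u>1$. Thus $\rho=O(\kappa^2y^{2-u}+\kappa\varepsilon^u)$. By (8), short times contribute at most $C(\varepsilon^6H_4+\varepsilon^{u+1})$ to $\int\rho^2/p$.

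**Long times.** The function $\zeta=-Dz$ solves

$$
\zeta'=\kappa z(z-1)-\kappa(2z-1)\zeta,\qquad\zeta(0)=0.
$$

Thus $0\le\zeta\le\min(z,\kappa z^2t)$, which gives $|\zeta'|\le C$ and $\zeta/z^2\le C\varepsilon$. By (7),

$$
|D\log p|=\Big|-u\int_0^t\frac\zeta{z^2}+\frac{2\zeta}z-\frac{\zeta'}{u+z'}\Big|\le C(1+\varepsilon t).
$$

Moreover, $\kappa|a|\le C(1+\lambda)$, and (7) gives $\mathbb E[\lambda_0|T=t]\le u+2$. Hence $|\rho|\le C(1+\varepsilon t)p$. By (8), the times that are not short contribute $O(\varepsilon^{u+1})$. Since $\varepsilon^{u+1}\le C\varepsilon^6H_4$, this proves (13).

For bounded centred $\psi$, (11) and (13) now give

$$
|D\mathbb E\psi|\le\kappa\|a'\|\,\|\Psi\|_{-1}+\Big(\mathbb E\psi^2\int\frac{\rho^2}p\Big)^{1/2}\le C\varepsilon^3H_4^{1/2}\sigma(\psi).
$$

Lemma 1 yields

$$
R_1\ge c\,\varepsilon^{-6}/H_4.
\tag{14}
$$

The order of $H_4$ is $\varepsilon^{u-5}$ for $u<5$, $\log(1/\varepsilon)$ for $u=5$, and $1$ for $u>5$. This is the lower bound of the theorem for $k=1$.

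### C. Blocks of intervals

Let $u\ne3$ and $\alpha=\min(u,3)$. Let $p_k$ be the density of one block, and let $I_k=\int(Dp_k)^2/p_k$ be its Fisher information. This section proves that, for all $k\geq1$,

$$
I_k\le C(k\varepsilon)^{1+\alpha}.
\tag{15}
$$

**Information about the initial intensity.** Put $Q_t=e^{t(\kappa\mathcal L-\lambda)}$, which is self-adjoint in $L^2(\pi)$. Given the initial intensity, the next $j\le k$ intervals have density

$$
f(t_1,\dots,t_j|\cdot)=Q_{t_1}\lambda\cdots Q_{t_j}\lambda.
$$

Let $S=\partial_\lambda\log f$.

By (4), these spikes can be represented as extinctions, starting from a Poisson number of particles of mean $\lambda/\mu$. The first extinctions in their families form a Poisson process with cumulative intensity $\lambda B(t)$. Given these first extinctions, nothing else depends on $\lambda$. If $M$ of them occur up to the time $\tau$ of the $j$th spike, the labelled likelihood is proportional to $\lambda^Me^{-\lambda B(\tau)}$. Hence $\lambda S$ is a conditional expectation of $M-\lambda B(\tau)$.

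This is a stopped martingale with quadratic variation $M$. The variable $M$ is bounded both by $k$ and by the initial particle number. With $m=\min(k,\lambda/\varepsilon)$, the Burkholder–Davis–Gundy inequality gives

$$
\mathbb E_\lambda S^2\le Cm\lambda^{-2},\qquad\mathbb E_\lambda S^4\le C(m+m^2)\lambda^{-4}.
$$

By (9) and Cauchy–Schwarz,

$$
\mathbb E_\lambda[T_1S^2]\le C\frac{m+\sqrt m}{(\lambda+\varepsilon)\lambda^2}\le\frac{Cm}{\lambda^3}.
$$

The last step uses $m\ge1$ if $\lambda\ge\varepsilon$, and $m=\lambda/\varepsilon$ otherwise.

**Information about $\kappa$.** Apply Duhamel's formula to each $Q_{t_i}$ in $p_k=u^{-1}\int\lambda f\,d\pi$, and use $\int f\mathcal Lg\,d\pi=-\int\lambda f'g'\,d\pi$. All functions involved are polynomials times exponentials in $\lambda$, so there are no boundary terms. The result is $Dp_k=\sum_{i=1}^kd_i$, where

$$
d_i=-\frac\kappa u\int_0^{t_i}\!dt\int\lambda\,S_-S_+\,f_-f_+\,d\pi.
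$$

Here $f_-=f(t,t_{i-1},\dots,t_1|\lambda)$ and $f_+=f(t_i-t,t_{i+1},\dots,t_k|\lambda)$, and $S_\pm$ are their scores.

For each $t$, $u^{-1}\int f_-f_+d\pi=p_k$. Cauchy–Schwarz therefore gives

$$
\frac{d_i^2}{p_k}\le\frac{\kappa^2t_i}u\int_0^{t_i}\!dt\int\lambda^2S_-^2S_+^2f_-f_+\,d\pi.
$$

Integrate over the block, using $t$ and $t_i-t$ as separate variables. The factor $t_i$ is their sum, so the integral splits into two products of the moments bounded above. Thus $\int d_i^2/p_k\le C\kappa^2\int m^2\lambda^{-3}d\pi$. The triangle inequality gives

$$
I_k\le C(k\varepsilon)^2\int_0^\infty\min(k\varepsilon,\lambda)^2\lambda^{u-4}e^{-\lambda}d\lambda.
$$

The integral is $O((k\varepsilon)^{u-1})$ for $1<u<3$ and $O((k\varepsilon)^2)$ for $u>3$. This proves (15).

Averaging a block statistic with its reversal preserves its mean at every parameter, and does not increase $\sigma$. By (10), therefore, $(D\mathbb E\psi)^2\le(I_k/k)\sigma^2(\psi)$ for every bounded $\psi$. The two parts of Lemma 1 give the lower bound in (3) for $k\ge2$.

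## IV. Attaining the bounds

The estimators below are locally smooth functions of finitely many averages, clipped to $[0,1]$. These averages split into independent cycle sums whose moments are finite and continuous in $\theta$, see Appendix A. The delta method therefore applies in mean square, locally uniformly in $\theta$. The risk (2) equals $\sigma^2$ of the linearised error in $\log\varepsilon$.

### A. The moment-ratio map

**Noise.** By (8), $\mathbb E[T^j]\asymp H_{j-2}$. Since $\mathbb E[\lambda_0^2;T>t]=(u+1)(u+2)h^3V$, the statistic $\psi=T^j$ satisfies

$$
\|\lambda\Psi\|^2\le\mathbb E[\lambda_0^2T^{2j}]\le CH_{2j-4}.
$$

Thus (12) gives $\sigma^2(T^j)\le C\varepsilon^{-2}H_{2j-4}$. Using $H_0\asymp1$ and $H_j^2\le H_0H_{2j}$, the empirical values of $\log(X+6)$ and $\log(Y+6)$ have asymptotic variances

$$
\sigma_X^2\le C\varepsilon^{-2}\frac{H_2}{H_1^2},\qquad\sigma_Y^2\le C\varepsilon^{-2}\frac{H_4}{H_2^2}.
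\tag{16}
$$

**Linearisation.** In the time variable $\tau=ut$, the mean ISI is 1. Integration by parts gives

$$
X+6=6\int\tau V\,d\tau,\qquad Y+6=\frac{3\int\tau^2V\,d\tau}{(\int V\,d\tau)^2}.
$$

At fixed $\tau$, $d\log V=-U\,du-W\,d\log\kappa$, where

$$
U(t)=\int_0^tt'\,|h'(t')|\,dt',\qquad W(t)=u\int_0^tDh.
$$

Let $[\,\cdot\,]_j$ denote the average with weight $t^jV(t)\,dt$. Eliminating $du$ gives

$$
d\log(Y+6)-q\,d\log(X+6)=-\big([\Delta]_2-2[\Delta]_0\big)\,d\log\kappa,
\tag{17}
$$

where

$$
q=\frac{[U]_2-2[U]_0}{[U]_1},\qquad\Delta=W-\frac{[W]_1}{[U]_1}U.
$$

**Signal.** The equation $h'=\kappa(1-h)-h^2$ implies

$$
|h'|'=-(\kappa+2h)|h'|,\qquad Dh=\kappa|h'|\int_0^t\frac{1-h}{|h'|}.
$$

The last integrand increases. Hence $W'/U'$, which is $u\kappa$ times its running average, increases, and so does $W/U$. Since $[\Delta]_1=0$, the function $\Delta$ changes sign exactly once, from negative to positive, at some $t_0$. It follows that $[\Delta]_0<0<[\Delta]_2$.

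These signs hold for all $u,\kappa>0$. So $X$ decreases in both parameters and $Y$ is strictly monotone along each level curve of $X$. The inversion defining the estimator is therefore unambiguous and smooth.

For short times, $|h'|\asymp y^{-2}$ and $1-h\asymp t/y$. Afterwards, $|h'|$ decays at rate at least $2\beta$. Thus

$$
U\asymp\log\min(y,1/\varepsilon)\ \text{ for }t\ge1,\qquad W\asymp\kappa t^2\ \text{ for short }t\ge1.
$$

Choose a constant $L\ge2$ such that $W/U$ at least doubles from $t$ to $Lt$, whenever $t\ge1$ and $Lt$ is short. Suppose that $t\ge L$, that $Lt$ is short, and that $t\notin[t_0/L,Lt_0]$. Then $|\Delta|\ge W/2$ and $|t-t_0|\ge t/2$. The excluded range has bounded logarithmic length, so the remaining times carry a fixed fraction of $H_4$. The integrand in the following numerator is nonnegative everywhere, and hence

$$
[\Delta]_2=\frac{\int t(t-t_0)\Delta V\,dt}{\int t^2V\,dt}\ge c\kappa\frac{H_4}{H_2}.
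\tag{18}
$$

**Risk.** Because $U$ increases, $|q|\le[U]_2/[U]_1$. This is bounded for $u<2$ and for $u>3$, and is always $O(\log(1/\varepsilon))$.

The ratio of the two bounds in (16) is $H_2^3/(H_1^2H_4)$. It is bounded for $u<2$ and $u>3$, is $O(\log^{-2}(1/\varepsilon))$ for $u=2$, and is at most a positive power of $\varepsilon$ for $2<u\le3$. In every case, $q^2\sigma_X^2$ obeys the bound given for $\sigma_Y^2$.

By (17) and (18), the risk is at most

$$
C\Big(\frac{H_2}{\kappa H_4}\Big)^2\varepsilon^{-2}\frac{H_4}{H_2^2}\le\frac{C\varepsilon^{-6}}{H_4}.
$$

This matches (14) and completes the theorem for $k=1$.

### B. Using the order

Comparing adjacent parts of a block cancels the slow intensity fluctuations. This is the idea behind local measures of spike variability [10], and behind pre-averaging estimators of volatility from noisy data [11]. Here the cancellation must also survive the random duration of a block.

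**Lemma 2.** *Let $u>1$, $u\ne3$, $\alpha=\min(u,3)$, and let $\varepsilon$ be small. For $2\le j\le\varepsilon^{-2/3}$, there is a bounded function $\psi$ of $j$ consecutive intervals with*

$$
\frac{(D\mathbb E\psi)^2}{\Sigma^2(\psi)}\ge c\,\varepsilon(j\varepsilon)^\alpha.
\tag{19}
$$

The construction is in Appendix B. Take $j=\min(k,\lfloor\varepsilon^{-2/3}\rfloor)$, and write $d=D\mathbb E\psi$ and $\Sigma=\Sigma(\psi)$. Note that $|d|/\Sigma\ge c\varepsilon^2$. Estimate $\theta$ by matching the averages of $\psi$, $\mathbf 1\{T>1\}$ and $\mathbf 1\{T>2\}$ to their expectations.

The two indicators have $\sigma=O(\varepsilon^{-1})$ by (12). Their means are analytic up to $v=0$, where they equal $(1+bt)^{-u-1}$ for $t=1,2$. Their Jacobian in $(u,\log b)$ thus tends to an invertible matrix, because $\frac23\log2\ne\frac12\log3$. Their derivatives in $\log v$ are $O(\varepsilon^2)$.

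At fixed $v$, the parameters $u$ and $b$ enter the time-changed diffusion only through its initial law and its drift $v(u/\lambda-1/b)$. By Girsanov's formula, even observing the intensity gives information only $\frac v2\int\lambda^{-2}d\hat\pi$ per spike about $u$, and $v/2$ about $b$. The Cramér–Rao inequality for $\bar\psi_n$ implies

$$
|\partial_u\mathbb E\psi|+|\partial_b\mathbb E\psi|\le C\varepsilon\Sigma.
$$

Let $e_1$ and $e_2$ be the limits of $\sqrt n$ times the root mean square linearised errors in $\log v$ and in $(u,\log b)$. The three matching equations give

$$
e_2\le C(\varepsilon^{-1}+\varepsilon^2e_1),\qquad|d|\,e_1\le C\Sigma(1+\varepsilon e_2).
$$

Since $\varepsilon^3\Sigma/|d|=O(\varepsilon)$, the linear system is invertible, with $e_1\le C\Sigma/|d|$ and $e_2\le C\varepsilon^{-1}$. Finally, $\kappa=v/b^2$, so

$$
R_k\le C\big(\varepsilon^{-2}+\varepsilon^{-1}(j\varepsilon)^{-\alpha}\big).
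$$

If $j<k$, the second term is $O(\varepsilon^{-2})$. This completes the proof of the theorem.

## V. Conclusion

For $u>1$ and long recordings near criticality, no other use of the ISI histogram improves on the moment-ratio map by more than a constant factor. Its loss of accuracy comes from discarding the order of the intervals. For $u>5$, this costs a factor of order $\varepsilon^{-4}$ in mean squared error.

Little order is needed to remove that loss. One correlation time contains of order $\varepsilon^{-2}$ spikes, yet for $u>3$ blocks of order $\varepsilon^{-2/3}$ intervals already attain the optimal order.

Since $u=2(\gamma/s)/(1-\varepsilon)$, the condition $u>1$ covers the range $0.5<\gamma/s<2.5$ reported for most *in vivo* data in [3]. The theorem gives orders of magnitude only, so the gain for those recordings remains to be measured. It does not treat short recordings, $u\le1$, or $u=3$ with $k\ge2$.

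## Appendix A: Reduction to averages

This appendix proves Lemma 1. Here $k$ is fixed, and constants may depend on $k$ and $\theta$, except in the last paragraph.

**Cycles.** Cut the path of $N$ at every block boundary whose spike leads to $N=1$. After an initial piece, this gives independent cycles $c_1,c_2,\dots$ with a common law $\nu$.

From one spike to the next, $N$ rises by at most one, and its mean change tends to $1-\mu/\beta<0$ for large $N$. The number $|c|$ of blocks in a cycle therefore has an exponential moment, locally uniformly in $\theta$. Put $m=\mathbb E|c|$.

For a block statistic $\psi$, let $\psi^+(c)$ be its sum over the blocks of $c$. For bounded $\psi$, regeneration gives $\mathbb E\psi^+=m\mathbb E\psi$. If $\psi$ is also centred, then $\|\psi^+\|_\nu^2=m\sigma^2(\psi)/k$. Let $\mathcal A\subset L^2(\nu)$ be the closure of the functions $\psi^+$ with $\psi$ bounded.

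**Every square-integrable $\psi^+$ lies in $\mathcal A$.** Given the state at the end of the first block, that block is independent of the rest of the cycle. This state has finitely many possible values. A sum of two independent variables is square-integrable only if both are, so $\psi$ is square-integrable under the law of the first block.

From state $N$, the next interval has density at least $\gamma(\mu/s)^Ne^{-\gamma t}$. Hence $\psi\in L^2(\omega)$, where $\omega=\prod_{i\le k}e^{-\gamma t_i}dt_i$.

Conversely, given the sequence of states in a cycle, its intervals are independent. Each is a sum of exponential variables with distinct rates $\gamma+is$, where $0\le i\le k|c|$. Its density is at most

$$
(\gamma+k|c|s)\,e^{-\gamma t}\prod_{i=1}^{k|c|}\Big(1+\frac\gamma{is}\Big)\le C|c|^Ce^{-\gamma t}.
$$

Thus $\psi\mapsto\psi^+$ is bounded from $L^2(\omega)$ to $L^2(\nu)$. Truncating $\psi$ proves the claim.

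**Decomposition of the score.** Let $Z_n$ be the score, along the given curve, of the complete path of $N$ up to spike $n$. Let $S(c)$ be the score of one cycle. The aim is to show that

$$
\limsup_{n\to\infty}\,n^{-1}\big(\mathbb E[F_nZ_n]\big)^2\le J
\tag{A1}
$$

for any bounded $k$-shuffled statistics $F_n$ with $\mathbb EF_n^2\le1$.

Let $S_0$ be the projection of $S$ onto the centred elements of $\mathcal A$. For bounded centred $\psi$, $\langle S,\psi^+\rangle_\nu=m\,\partial\mathbb E\psi$. The hypothesis of the lemma therefore gives $\|S_0\|_\nu^2\le mkJ$. Write

$$
S=S_0+a+g,
$$

choosing the constant $a$ so that $g$ is orthogonal to $|c|$. Then $g\perp\mathcal A$.

Let $K$ be an independent Poisson variable with mean $\chi=(1-n^{-1/4})n/(km)$. The first $K$ cycles form a Poisson process with intensity $\chi\nu$. Put

$$
\mathcal I(f)=\sum_{i\le K}f(c_i)-\chi\int f\,d\nu.
$$

The expected number of jumps between spike $n$ and the end of cycle $K$ is $o(n)$. The score is a martingale with bounded jumps, so in $L^2$,

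$$
Z_n=\mathcal I(S_0)+a(K-\chi)+\mathcal I(g)+o(\sqrt n).
$$

The first term has variance at most $nJ$, and the second is independent of $F_n$. It remains to show that $\mathbb E[F_n\mathcal I(g)]=o(\sqrt n)$.

**Shuffled statistics are asymptotically uncorrelated with $\mathcal I(g)$.** Let $E_n$ be the event that cycle $K$ ends before spike $n$. Its probability tends to 1. The variable

$$
G=\mathbb E[F_n\mathbf 1_{E_n}\mid K,c_1,\dots,c_K]
$$

depends only on the unordered collection of blocks in these cycles, and $\mathbb EG^2\le1$. Since $\mathcal I(g)^2/\chi$ is uniformly integrable,

$$
\mathbb E[F_n\mathcal I(g)]=\mathbb E[G\,\mathcal I(g)]+o(\sqrt n).
$$

Let $\nabla_cG$ be the change in $G$ when a cycle $c$ is added. The Fock space identity for square-integrable Poisson functionals [12, Theorem 1.1] and Mecke's formula state that

$$
\operatorname{Var}G=\sum_{i\ge1}\frac{\chi^i}{i!}\int\big(\mathbb E\nabla_{c_1}\cdots\nabla_{c_i}G\big)^2d\nu^{\otimes i},\qquad
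\mathbb E[G\,\mathcal I(g)]=\chi\int g\,\mathbb E\nabla_cG\,d\nu.
$$

In particular, $f_n(c)=\sqrt\chi\,\mathbb E\nabla_cG$ is bounded in $L^2(\nu)$. It suffices to show that each of its weak limit points $f$ lies in $\mathcal A$.

Cycles consisting of one block induce a measure $\nu_1$ with positive density on $(0,\infty)^k$. Let $\delta_i$ be the expected $i$th difference of $G$ upon adding $i$ such cycles. The Fock space identity gives $\|\delta_i\|^2_{\nu_1^{\otimes i}}\le i!\,\chi^{-i}$.

Now $G$ does not see how blocks are grouped into cycles. For a cycle with blocks $\mathbf t_1,\dots,\mathbf t_j$, therefore,

$$
f_n(c)=\sqrt\chi\sum_{\emptyset\ne I\subset\{1,\dots,j\}}\delta_{|I|}(\mathbf t_I).
$$

Pass to a subsequence along which $\sqrt\chi\,\delta_1$ converges weakly in $L^2(\nu_1)$ to some $\psi$. Restrict to cycles with $|c|=j$ on which the density of $(\mathbf t_1,\dots,\mathbf t_j)$ relative to $\nu_1^{\otimes j}$ is below a fixed bound. There the terms with $|I|\ge2$ tend to zero in $L^2(\nu)$, and the rest converges weakly to $\psi^+$. These sets exhaust the cycle space. Hence $f=\psi^+\in\mathcal A$, which proves (A1).

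**From the score to the risk.** The last step is the van Trees argument [13]. Parametrise a short piece of the curve by $\varepsilon$. Let $\varrho_n$ be the largest mean squared error of $\hat\varepsilon_n$ on it, and let $\phi$ be a smooth probability density supported inside it. Integration by parts gives

$$
1=\int\varepsilon^{-1}\,\mathbb E[(\hat\varepsilon_n-\varepsilon)Z_n]\,\phi\,d\varepsilon+\int\mathbb E[\hat\varepsilon_n-\varepsilon]\,\phi'\,d\varepsilon.
$$

Divide by $\sqrt{n\varrho_n}$. The second term tends to zero. For the first, apply (A1) to $F_n=(\hat\varepsilon_n-\varepsilon)/\sqrt{\varrho_n}$ and use the reverse Fatou lemma, which is allowed because $\mathbb EZ_n^2\le Cn$. Shrinking the piece of curve gives $R_k\ge1/J$.

Finally, vary $\mu$ with $\beta$ and $\gamma$ fixed, so that $u$ is fixed. There is one extinction per spike on average, so the complete path has information $\mu^{-2}$ per spike about $\mu$. Since $d\log\varepsilon/d\mu=2\beta/(rs)$,

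$$
\frac{\mathbb EZ_n^2}n\to\frac{4\varepsilon^2}{(1-\varepsilon^2)^2}.
$$

By Cauchy–Schwarz, (A1) holds with this value of $J$. Hence $R_k\ge c\varepsilon^{-2}$, uniformly in $k$. ∎

## Appendix B: Window statistics

This appendix proves Lemma 2. A small constant $\eta$ is fixed first, and a large integer $L\ge60$ afterwards. Put $\ell=\max(1,\lfloor j/L\rfloor)$ and

$$
w=\ell\ \ (u>3),\qquad w=\sqrt{\eta/\kappa}\ \ (u<3),\qquad x=\ell/w.
$$

For small $\varepsilon$, $1\le\ell\le w$ and $\kappa w^2\le\eta$. For $i=0,1,2$, let $K_i$ be the number of spikes in $(iw,(i+1)w]$ after the initial spike, and let $\Lambda_i$ be the integrated intensity in that window. Put $K=K_0+K_1+K_2$.

### 1. Short blocks

For $2\le j<L$, take

$$
\psi=(K_0-K_1)\,\mathbf 1\{K_0+K_1=1\},
$$

which depends only on $T_1,T_2$. Then

$$
\Psi(\lambda)=(\partial_{g_1}-\partial_{g_0})\,\mathbb E_\lambda e^{-g_0\Lambda_0-g_1\Lambda_1}\big|_{g_0=g_1=1}.
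$$

By (6), the expectation is analytic and $O(e^{-\lambda w})$ for $|g_i-1|\le1/4$ and $|\kappa|w^2\le c$. Applying $-\partial_{g_0}-\partial_{g_1}$ instead gives $\mathbb E_\lambda\psi^2\le Ce^{-\lambda w}$.

With $B^0(t)=\int_t^{2w}g$, the logarithm of the expectation is, to first order in $\kappa$,

$$
-\lambda B^0(0)+\kappa\int_0^{2w}\big[(\lambda-u)B^0+\lambda(B^0)^2\big]dt.
$$

Since $(\partial_{g_1}-\partial_{g_0})B^0=\min(t,2w-t)$,

$$
\Psi(\lambda)=\kappa w^2\big[(1+2w)\lambda-u\big]e^{-2\lambda w}+O(\kappa^2w^4e^{-\lambda w}).
$$

By Cauchy's estimates, $D\Psi$ has the same expansion. Integrating against $\hat\pi$ gives

$$
D\mathbb E\psi=\kappa w^2(1+2w)^{-u-1}(1+O(\eta)),\qquad\Sigma^2(\psi)\le Cjw^{-u-1}.
$$

For small $\eta$, the ratio in (19) is at least $c\kappa^2w^{3-u}/j\asymp\varepsilon^{1+\alpha}/j$. This suffices because $j<L$.

### 2. Long blocks

Now let $j\ge L$. An exactly centred statistic is constructed first, and then truncated to fit inside $j$ intervals.

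**Two estimates.** For small $\eta$, (6) gives $\mathbb E_\lambda e^{-K_0}\le2e^{-\lambda w/2}$ and $\mathbb E_\lambda e^{K/3}\le2e^{2\lambda w}$. Taking the geometric mean of the two Chernoff bounds, with weights $9/10$ and $1/10$, gives

$$
\mathbb P_\lambda(K_0<\ell,\ K\ge i)\le2e^{\ell-\lambda w/4-i/30}.
\tag{B1}
$$

Rescaling time by $w$ in (5), standard moment bounds give, for $t\le3w$ and each fixed $q$,

$$
\big(\mathbb E_\lambda|w\lambda_t-w\lambda|^q\big)^{1/q}\le C_q\sqrt\kappa\,w(1+\lambda w).
\tag{B2}
$$

**An exactly centred statistic.** In this step, time is measured from the start of the second window, and $\lambda$ is the intensity there. Set $g=-e^{-\kappa w}$ on $(0,w]$ and $g=1$ on $(w,2w]$. Define

$$
Z=(K_2-uw)-e^{-\kappa w}(K_1-uw),\qquad G(t)=\int_t^{2w}g(t')e^{-\kappa(t'-t)}dt'.
$$

Then $G(0)=0$ and $G(t)=\min(t,2w-t)+O(\kappa w^2)$. The mean intensity is $m(t)=u+(\lambda-u)e^{-\kappa t}$, so $\mathbb E_\lambda Z=0$.

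By (5), $Z-\mathbb E_\lambda Z$ is the sum of two orthogonal martingale integrals. One integrates $g$ against the compensated spikes, and the other is $\int G\sqrt{2\kappa\lambda_t}\,dW_t$. Hence

$$
\operatorname{Var}_\lambda Z=\int_0^{2w}\varphi\,m\,dt,\qquad\varphi=g^2+2\kappa G^2=1+O(\kappa w^2).
\tag{B3}
$$

Let $\bar\varphi$ be the average of $\varphi$ with weight $e^{-\kappa t}$, and set

$$
F=Z^2-\bar\varphi\,(K_1+K_2)-u\int_0^{2w}(\varphi-\bar\varphi)\,dt.
$$

Then $\mathbb E_\lambda F=0$ for every $\lambda$. The martingale representation also gives $\mathbb E_\lambda F^2\le C(1+\lambda w)^2$. The last integral equals $\int(\varphi-\bar\varphi)(1-e^{-\kappa t})\,dt=O(\kappa^2w^4)$. Thus

$$
F=F_0+O\big(\kappa w^2(1+K)^2\big),\qquad F_0=(K_2-K_1)^2-K_1-K_2.
\tag{B4}
$$

Now differentiate the law, keeping $g$ and the coefficients of $F$ fixed. Formula (B3) remains valid, with $DG=O(\kappa w^2)$ and $Dm=O(\kappa w(1+\lambda))$. The squared mean of $Z$ has derivative zero. Since $\int\min(t,2w-t)^2dt=2w^3/3$,

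$$
D\mathbb E_\lambda F=\tfrac43\kappa w^3\lambda+O\big(\kappa^2w^4(1+\lambda)\big)\ge\kappa w^2(\lambda w-C\eta).
\tag{B5}
$$

**Selecting quiet stretches.** Return to the original time origin, and put $\psi^*=F\,\mathbf 1\{K_0<\ell\}$. Its conditional mean given $\lambda_0$ is zero. Integrating (B1) against $\hat\pi$ and using (B2) gives

$$
\mathbb P(K_0<\ell)\le Cx^{u+1},\qquad\mathbb E(\psi^*)^2\le C\ell^2x^{u+1}.
$$

The event $\lambda_0w\in[\ell/8,\ell/4]$ has probability at least $cx^{u+1}$. Given such a $\lambda_0$ and small $\eta$, Markov's inequality and (B2) bound the probabilities of $K_0\ge\ell$ and of $w\lambda_w<\ell/16$ by $1/3$ each. Hence

$$
\mathbb E[w\lambda_w;K_0<\ell]\ge c\ell x^{u+1}.
$$

Because $F$ is conditionally centred, the derivative of the law of the first window contributes nothing to $D\mathbb E\psi^*$. The constants so far do not depend on $\eta$. Fixing $\eta$ small in (B5) gives

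$$
D\mathbb E\psi^*\ge c\,\kappa w^2\ell x^{u+1}.
\tag{B6}
$$

**Truncation.** Take $\psi=\psi^*\mathbf 1\{K<L\ell\}$. It is bounded and depends only on the first $L\ell\le j$ intervals.

Each discarded term $\psi^*\mathbf 1\{K=i\}$ is $O(i^2)$ and depends only on the first $i+1$ intervals. By Cauchy–Schwarz, (15) and (B1),

$$
|D\mathbb E(\psi^*-\psi)|\le Cw^{-(u+1)/2}\varepsilon^{(1+\alpha)/2}\sum_{i\ge L\ell}i^4e^{\ell/2-i/60}.
$$

For both choices of $w$, the prefactor is at most $C\kappa w^2\ell x^{u+1}$. The sum tends to zero as $L\to\infty$, uniformly in $\ell$. For a large fixed $L$, (B6) therefore holds for $\psi$ as well.

It remains to bound $\Psi(\lambda)=-\mathbb E_\lambda[F;K_0<\ell,K\ge L\ell]$. Given the intensity path, the counts are independent Poisson variables. Since $F_0=K_1(K_1-1)+K_2(K_2-1)-2K_1K_2$,

$$
\mathbb E_\lambda[F_0;K_0<\ell,K\ge L\ell]=\mathbb E_\lambda[(\Lambda_1-\Lambda_2)^2;K_0<\ell,K\ge L\ell-2].
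$$

Cauchy–Schwarz with (B1), (B2) and (B4) gives

$$
|\Psi(\lambda)|\le C\kappa w^2(1+\lambda w)^2e^{-\lambda w/8}.
$$

Consequently $\kappa^{-1}\|\lambda\Psi\|^2\le Cw^{-u-1}$, and so $\Sigma^2(\psi)\le C\ell^3x^{u+1}$. Together with (B6),

$$
\frac{(D\mathbb E\psi)^2}{\Sigma^2(\psi)}\ge c\,\frac{\kappa^2w^4x^{u+1}}\ell\asymp\varepsilon(\ell\varepsilon)^\alpha.
$$

Since $\ell\asymp j$, this is (19). ∎

## References

[1] J. M. Beggs and D. Plenz, *Neuronal avalanches in neocortical circuits*, J. Neurosci. **23**, 11167 (2003).

[2] J. Wilting and V. Priesemann, *Inferring collective dynamical states from widely unobserved systems*, Nat. Commun. **9**, 2325 (2018).

[3] J. Pausch, *From neuronal spikes to avalanches – effects and circumvention of time binning*, arXiv:2109.10292 (2021).

[4] M. Herrera-Marín, *Learning the exogenous rate but not the distance to criticality in nearly unstable heavy-tailed Hawkes processes*, arXiv:2609.38268 (2026).

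[5] J. A. Smiga, M. Radaelli, F. C. Binder and G. T. Landi, *Stochastic metrology and the empirical distribution*, arXiv:2305.16480 (2023).

[6] I. Bouzalmat, B. de Saporta and S. M. Manou-Abi, *Parameter estimation for a hidden linear birth and death process with immigration*, arXiv:2303.00531 (2023).

[7] P. Clifford and G. Wei, *The equivalence of the Cox process with squared radial Ornstein–Uhlenbeck intensity and the death process in a simple population model*, Ann. Appl. Probab. **3**, 863 (1993).

[8] J. C. Cox, J. E. Ingersoll and S. A. Ross, *A theory of the term structure of interest rates*, Econometrica **53**, 385 (1985).

[9] C. Kipnis and S. R. S. Varadhan, *Central limit theorem for additive functionals of reversible Markov processes and applications to simple exclusions*, Commun. Math. Phys. **104**, 1 (1986).

[10] G. R. Holt, W. R. Softky, C. Koch and R. J. Douglas, *Comparison of discharge variability in vitro and in vivo in cat visual cortex neurons*, J. Neurophysiol. **75**, 1806 (1996).

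[11] J. Jacod, Y. Li, P. A. Mykland, M. Podolskij and M. Vetter, *Microstructure noise in the continuous case: the pre-averaging approach*, Stoch. Process. Appl. **119**, 2249 (2009).

[12] G. Last and M. D. Penrose, *Poisson process Fock space representation, chaos expansion and covariance inequalities*, Probab. Theory Relat. Fields **150**, 663 (2011).

[13] R. D. Gill and B. Y. Levit, *Applications of the van Trees inequality: a Bayesian Cramér–Rao bound*, Bernoulli **1**, 59 (1995).
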